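# THE SAMPLE COMPLEXITY OF FEATURE-WISE LIPSCHITZ REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature-wise Lipschitz networks bound each partial derivative separately, in the hope that this is more informative than one bound on the gradient norm. We determine how much more informative it is in high dimension. Let the inputs be uniform on $[0,1]^d$, let the bounds satisfy $\sum_i L_i^2=1$, and put $D=\exp(\sum_i L_i^2\log(1/L_i^2))$. For a fixed small error $\epsilon$, large $d$, and $D\ge d^{\Omega(1)}$, we prove that the minimax sample complexity is
$$D^{\Theta\left(1/(\epsilon^2\log(1/\epsilon))\right)}.$$
The same formula gives the metric entropy of this bounded-differences class. Least squares over a finite set of feature-wise Lipschitz networks attains it. A global gradient bound requires $D^{\Theta(1/\epsilon^2)}$ samples, even when the feature-wise bounds are also known in mean square. So does the best linear estimator on the feature-wise class itself. Hard feature-wise constraints therefore divide the exponent by an unbounded factor, even when all bounds are equal.

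## 1 INTRODUCTION

Sensitivity constraints serve two purposes. They certify the behavior of a trained model, and they supply prior knowledge that should reduce the need for data. Feature-wise Lipschitz Neural Networks (FLNN; Anonymous, 2027) achieve the first purpose. They enforce $|\partial_i f|\le L_i$ by construction and approximate every function with these bounds. Their experiments suggest that the bounds also help prediction, but give no sample complexity.

Classical theory offers little reason to expect a large gain. In fixed dimension, feature-wise and global bounds give the same rate (Stone, 1982). In high dimension with $L_i=d^{-1/2}$, the box of permitted gradients has the same volume radius as the unit ball, up to a constant. Polynomial approximation gives the same upper bound, $d^{O(1/\epsilon^2)}$ samples, for both.

We show that this bound is not sharp for the box, and we find the correct order of the exponent. With equal bounds and $d^\alpha$ samples, the minimax squared error has order $1/(\alpha\log\alpha)$ under feature-wise constraints and $1/\alpha$ under the global constraint.

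The gain combines two facts about partial derivatives: they are bounded, and they form a gradient. We express each derivative through nearly independent Gaussian variables. A gradient can be little more than quadratic in those variables that are expensive to describe. A nearly bounded Gaussian quadratic has small variance. Hence the expensive variables carry only a small part of the gradient.

## 2 LITERATURE REVIEW

Bizeul & Klartag (2025) obtain sharp entropy estimates for Euclidean Lipschitz functions under Gaussian and related log-concave measures. They show that polynomial estimators are minimax over a wide range, corresponding to $d^{\Theta(1/\epsilon^2)}$ samples. This is the closest earlier result. Lange et al. (2026) study proper learning of Lipschitz functions. González-Sanz et al. (2026) study estimation with the GroupSort networks of Anil et al. (2019).

**Feature-wise Constraints** Separate coordinate bounds underlie the bounded-differences method (McDiarmid, 1989). Bettinger et al. (2026) use them in risk bounds for regression trees. We know of no earlier bound for this class that improves the order of the exponent $1/\epsilon^2$. Table 1 summarizes our results.

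Table 1: Exponent of $D$ in the sample complexity.

| Prior knowledge | Estimators | Exponent |
|---|---|---|
| Global bound and mean-square feature bounds | all | $\Theta(\epsilon^{-2})$ |
| Feature-wise bounds | linear | $\Theta(\epsilon^{-2})$ |
| Feature-wise bounds | all, or FLNN-valued | $\Theta(\epsilon^{-2}/\log(1/\epsilon))$ |

**Earlier Techniques** Lemma 1 is an indexed form of the polynomial decomposition of De & Servedio (2014), which rests on Nualart & Peccati (2005); see also Herry et al. (2023). Our division into coarse and wild variables resembles the compact and weakly mixing parts of Furstenberg (1977). We also use correlation rounding (Raghavendra & Tan, 2012) and the representation of matrix relative entropy of Nussbaum & Szkoła (2009). The lower bound uses coordinate-wise repair as in Lipschitz testing (Jha & Raskhodnikova, 2013).

## 3 PRELIMINARIES

**Problem Setup** Let $L_i>0$ with $\sum_{i=1}^d L_i^2=1$, and put
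$$\mathsf H=\sum_i L_i^2\log(1/L_i^2),\qquad D=e^{\mathsf H}.$$
Equal bounds give $D=d$. Let $\mathcal F$ consist of the functions $f:[0,1]^d\to[-1,1]$ that are $L_i$-Lipschitz in each $x_i$. Let $\mathcal G\supseteq\mathcal F$ consist of those that are 1-Lipschitz in the Euclidean norm and satisfy $\|\partial_if\|_2\le L_i$ for all $i$.

We observe $n$ independent pairs $(X,f(X)+W)$, with $X$ uniform and $W$ an independent standard normal. Let $n(\mathcal F,\epsilon)$ be the least $n$ for which some estimator has $\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2\le\epsilon^2$. Let $\mathcal N(\mathcal F,\epsilon)$ be the $L^2$ covering number. The letters $c_0,C,C_0$ denote positive universal constants.

**Gaussian polynomials** On standard Gaussian $\mathbb R^N$, let $u^{[\ell]}$ be the Hermite component of degree $\ell$. Call $u$ *homogeneous* if it equals one component. Write $\mathrm{Inf}_U(u)=\sum_{i\in U}\|\partial_iu\|_2^2$, let $E_U$ average out the coordinates in $U$, and let $(\ell)_t$ be the falling factorial. We use the following standard facts (Nourdin & Peccati, 2012).

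- For Hilbert-valued polynomials of bounded degree, all finite $L^p$ norms are equivalent, uniformly in $N$ (hypercontractivity).
- $\|u-E_Uu\|_2^2\le\mathrm{Inf}_U(u)$.
- $\mathbb E[\nabla u\cdot\nabla v]=\ell\,\mathbb E[uv]$ if $u$ is homogeneous of degree $\ell$.
- With $\partial_j^*=x_j-\partial_j$,
$$\Big\|\sum_j\partial_j^*V_j\Big\|_2^2=\sum_j\|V_j\|_2^2+\sum_{i,j}\mathbb E[\partial_iV_j\cdot\partial_jV_i].\tag{1}$$

## 4 METHODOLOGY

The estimator is least squares over a net of $\mathcal F$, so the main task is to bound the size of that net. We pass to Gaussian polynomials, describe their derivatives, and count the descriptions.

### 4.1 Reduction through Input Transformation

Fix a large $k=\epsilon^{-2}$. Rounding up to integers, set
$$K=k\log k,\quad m=k^{0.99},\quad T=k^{0.9},\quad b_1=k^{0.8},\quad b_2=T_1=k^{0.3},\quad 1/\delta=k^{0.02}.$$
All scales $\theta,\sigma,\beta$ below are nonnegative multiples of $\delta$.

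Write feature $r$ as the normal distribution function applied to the normalized sum of $\lceil d^3L_r^2\rceil+d$ independent Gaussians. This maps $f\in\mathcal F$ isometrically to a function $\tilde f$ of $N=(1+o(1))d^3$ Gaussians, with $|\partial_j\tilde f|\le N^{-1/2}$. Put
$$\bar f=\sum_{\ell\le K}e^{-\ell/k}\tilde f^{[\ell]},\qquad \xi_j=\sqrt N\,\partial_j\bar f,\qquad a_{ij}=\|\partial_i\xi_j\|_2^2 .$$

Then $\|\tilde f-\bar f\|_2^2\le k^{-1}\|\nabla\tilde f\|_2^2\le\epsilon^2$ and $\|\xi_j\|_2\le1$. The Ornstein–Uhlenbeck semigroup preserves bounds, so $\xi_j$ is within $e^{-K/k}\le1/k$ in $L^2$ of a function bounded by one.

Also $a_{ij}=a_{ji}$ and $\sum_ia_{ij}\le K$. Each feature has at least $d$ copies, so $a_{jj}\le K/d$. Define $U_0(j)=[N]$ and, for $\beta>0$,
$$U_\beta(j)=\{i:a_{ij}\ge N^{\beta-1}\}.$$
In both cases $|U_\beta(j)|\le KN^{1-\beta}$.

### 4.2 Families of Derivatives

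Fix a sequence of bound vectors and functions with $d\to\infty$, and take limits along a free ultrafilter. Constants in $O(\cdot)$ do not depend on $d$. Put $h=\lim\mathsf H/\log N$.

We use two index sets. Each consists of pairs $(c,j)$ of a *label* and a coordinate, with weights $P(c,j)$ of total mass at most one. Each label partitions $[N]$ into *blocks*.

**Level one** The label is a uniformly random coloring of $[N]$ with $b_1$ colors, of probability $\varpi$. The blocks are its color classes. Put $P(c,j)=\varpi/N$ and $G_c=\sqrt\varpi\,\bar f$, so that $\partial_jG_c=\sqrt{P(c,j)}\,\xi_j$.

**Level two** The label consists of the first coloring, an independent coloring with $b_2$ colors, integers $\ell\in[m,K]$ and $t\in[T,2T)$, and coordinates $i_1,\dots,i_t$. With $\varpi$ now the probability of both colorings, put
$$G_c=\sqrt{\frac{\varpi}{T(\ell-1)_t}}\;\partial_{i_1}\cdots\partial_{i_t}\bar f^{[\ell]},\qquad P(c,j)=\|\partial_jG_c\|_2^2,\qquad \eta_{c,j}=\frac{\partial_jG_c}{\sqrt{P(c,j)}}.$$
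Indices of weight zero are ignored.

Let $\beta(c,j)\le1$ be the largest scale such that $U_\beta(j)$ contains one of $i_1,\dots,i_{T_1}$, and let $i^*$ be the first such entry. Two coordinates share a block when they have the same second color, the same $\beta$, and the same position of $i^*$. There are at most $B=b_2T_1(1+1/\delta)$ blocks. The block of $j$ lies in $U_\beta(i^*)$.

**Families** A *family* is a collection of polynomials $u_{c,j}$ whose degrees and norms are uniformly $O(1)$. We use the Hilbert completion for
$$\langle u,v\rangle=\lim\sum_{c,j}P(c,j)\,\mathbb E[u_{c,j}v_{c,j}],$$
with norm $\|\cdot\|$. By hypercontractivity, products of families are families. A family is:

- *low* if its degree is less than $m$ (this includes bounded scalars);
- *$\sigma$-coarse* if, for each $c$, it takes $O(N^\sigma)$ values as $j$ varies;
- *block-free* if $u_{c,j}$ does not depend on the coordinates in the block of $j$;
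- *$\sigma$-flat* if $\mathrm{Inf}_U(u_{c,j})\to0$ in $P$-mean for every choice of subsets $U=U_{c,j}$ of the block of $j$ with $P(U\mid c)=O(N^{-\sigma})$;
- *primitive* if it is homogeneous of degree $\ell\ge1$ and its *defect* $\sup\mathbb E[u_{c,j}vv']$ tends to zero in $P$-mean. Here $v,v'$ are homogeneous unit vectors of positive degrees summing to $\ell$.

Let $\mathbb C_\sigma$ be the closed span of the $\sigma$-coarse families. A primitive is *$\sigma$-wild* if its degree is at least $m$ and it is orthogonal to $\mathbb C_\sigma$.

Let $\mathbb A_\sigma$ be the closed span of products, of total degree at most $K$, of low and $\sigma$-coarse families. Define $\mathbb B_\sigma$ in the same way, allowing at most one factor that is not low.

### 4.3 Theoretical Guarantees

#### 4.3.1 Structure of the Derivatives

The lemmas are proved in Appendix A.2. The first supplies Gaussian variables for each family.

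**Lemma 1** (Gaussian Representation)**.**

*(a) Primitives $g,g'$ satisfy $\nabla g\cdot\nabla g'=\deg(g)\,\mathbb E[gg']$ and $\nabla^2g\,\nabla g'=0$ in the limit. Finitely many primitives are asymptotically jointly Gaussian, with all moments. Hermite monomials in orthonormal primitives are homogeneous in the limit.*

*(b) Every family is a limit of sums of products of primitives and scalars, of no larger total degree. If the family is $\sigma$-flat, block-free or $\sigma$-coarse, the primitives can be chosen with that property.*

*(c) Projection onto $\mathbb C_\sigma$ preserves degree, primitivity, flatness at every scale, and block-freeness.*

The next lemma uses the fact that the derivatives form a gradient.

**Lemma 2** (Dependence on Wild Variables)**.** *Let $u=\xi$ at level one or $u=\eta$ at level two, with at most $b$ blocks. Take orthonormal $\sigma$-flat primitives and mark some that are $\sigma$-wild. Let $\chi$ be a combination of Hermite monomials in these primitives, each of degree at least $r$ in the marked variables. Suppose that $r=3$, or that $r=1$ and the marked variables are block-free. Then*
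$$\langle u,\chi\rangle\le(bK^{r-1}/m^r)^{1/2}\,\|\chi\|.$$

Call coordinate $j$ *$\theta$-light* if its feature has $L_r^2<N^{-\theta}$. Let $w(\theta)$ be the limiting fraction of such coordinates, so that $\delta\sum_{\theta\ge\delta}w(\theta)\le h$.

For light $j$, average $\xi_j$ over the coordinates $i$ in its block with $a_{ij}\ge N^{\theta-1}/M$. Leave the other $\xi_j$ unchanged. As the constant $M$ grows, these are decreasing orthogonal projections of $\xi$, so they have a limit $\xi^\theta$.

**Lemma 3** (Effect of Pointwise Bounds)**.** *At level one,*
$$\mathrm{dist}(\xi^\theta,\mathbb A_\theta)^2\le Cw(\theta)/\log k+k^{-0.1}.$$

Different parts of $f$ may involve groups of features of very different sizes. Level two lets us combine these sizes without losing the logarithm.

**Lemma 4** (Structure at All Scales)**.** *At level two,*
$$\delta\sum_{\sigma<1}\mathrm{dist}(\eta,\mathbb B_\sigma)^2\le Ch/\log k+k^{-0.005}.$$

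#### 4.3.2 Entropy and Sample Complexity

A *scheme of size $M$* consists of weights $\alpha_j\ge0$ and, for each $\sigma<1$ and $\nu\le M$, the following data: polynomials $z_{\sigma\nu j}$ of degree and norm at most $M$, and a map $\pi_{\sigma\nu}$ on $[N]$ with at most $MN^\sigma$ values. It defines the quadratic form $Q=\delta\sum_{\sigma<1}Q_\sigma$, where
$$Q_\sigma(G)=\min_\zeta\sum_j\Big(\Big\|\partial_jG-\alpha_j\sum_\nu z_{\sigma\nu j}\,\zeta_{\nu,\pi_{\sigma\nu}(j)}\Big\|_2^2+\frac{\alpha_j^2}{M}\sum_\nu\|\zeta_{\nu,\pi_{\sigma\nu}(j)}\|_2^2\Big).$$
The minimum is over polynomials $\zeta$ of degree at most $M$.

**Lemma 5** (Dimension Bound)**.** *Let $E$ be a space of homogeneous polynomials of degree $\ell\le K$ on which $Q(G)\le\lambda\|G\|_2^2$. Then $\dim E=O(N^{2\lambda})$, with a constant depending only on $M$ and $k$.*

The lower bound needs one further tool.

**Lemma 6** (Group-wise Repair)**.** *For disjoint groups of features, let $\mathcal K_b\subset L^2([0,1]^d)$ be the set of functions obeying the sensitivity bounds in group $b$. Then $\mathrm{dist}(p,\bigcap_b\mathcal K_b)\le\sum_b\mathrm{dist}(p,\mathcal K_b)$.*

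**Theorem 1** (Sample Complexity under Feature-wise Bounds)**.** *There are universal $c_0,C>0$ such that the following holds. For every $\gamma>0$, every $\epsilon\le\epsilon_0(\gamma)$, every $d\ge d_0(\gamma,\epsilon)$, and all bounds with $D\ge d^\gamma$, both $n(\mathcal F,\epsilon)$ and $\log\mathcal N(\mathcal F,\epsilon)$ lie between*
$$D^{\,c_0/(\epsilon^2\log(1/\epsilon))}\qquad\text{and}\qquad D^{\,C/(\epsilon^2\log(1/\epsilon))}.$$
*The upper bound is attained by least squares over a finite set of FLNNs with bounds $L_i$.*

The proof is in Appendix A.1. It describes a function by a collection of schemes and a point in the subspace that they determine. This subspace depends on the function.

### 4.4 Comparison with Global Bounds and Linear Estimators

An estimator is *linear* if it is linear in the responses, with arbitrary dependence on the inputs. Examples are kernel ridge regression, nearest neighbors and polynomial regression, with tuning that does not use the responses.

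**Theorem 2** (Need for Pointwise Bounds and Nonlinearity)**.** *Under the assumptions of Theorem 1, $n(\mathcal G,\epsilon)=D^{\Theta(1/\epsilon^2)}$. The sample complexity of $\mathcal F$ among linear estimators is also $D^{\Theta(1/\epsilon^2)}$.*

Inverting the exponents gives the following statement.

**Corollary 1** (Polynomial Sample Sizes)**.** *Let $L_i=d^{-1/2}$ and $n=\lceil d^\alpha\rceil$, with $\alpha$ large and $d\ge d_0(\alpha)$. Up to universal constants, the minimax squared error is $1/(\alpha\log\alpha)$ on $\mathcal F$ and $1/\alpha$ on $\mathcal G$.*

## 5 CONCLUSION

We determined the order of the exponent in the sample complexity of feature-wise Lipschitz regression. It is smaller than under a global bound, and the gain requires both pointwise constraints and nonlinear estimation. The result concerns fixed accuracy and large dimension, with every feature controlled. The proof gives no explicit value of $d_0$ and no efficient training algorithm.

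## A PROOFS

### A.1 PROOFS OF THEOREMS

#### A.1.1 Proof of Theorem 1

**Step 1. Counting descriptions.** Fix the colorings and omit $\varpi$ from the level-two $G_c$. At most $N^m$ labels remain. Let $\mathcal F(M)$ consist of those $f\in\mathcal F$ that admit schemes of size $M$, one per label, such that:

- each $\alpha_j$ is zero or a power of two in $[N^{-2m},1]$;
- each $z$ is a product of at most $M$ members of a fixed minimal $1/N$-net of the polynomials of degree less than $m$ and norm at most $M$;
- $\sum_cQ_c(G_c)\le\lambda/k$, where $Q_c$ is the form for label $c$ and $\lambda=C_0k\mathsf H/(\log N\log k)$.

For fixed $M$ and large $d$, there are at most $\exp(N^{3m})$ such collections of schemes. Given one, project each $G_c$ onto the eigenvectors of $Q_c$ with eigenvalue at most $\lambda$. The total squared error is at most $1/k$. By Lemma 5, the total dimension is $O(N^{m+2\lambda})$.

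The part of $\bar f$ of degree less than $m$ lies in a space of dimension at most $N^m$. The linear map from $\bar f$ to this part together with $(G_c)_c$ multiplies norms by a factor in $[1,2]$. Hence $\mathcal F(M)$ is covered by $\exp(N^{4m+2\lambda})$ sets of diameter $6\epsilon$.

Let $M_d\to\infty$ slowly enough that $\exp(N^{5m+2\lambda})$ such sets cover $\bigcup_{M\le M_d}\mathcal F(M)$. We claim that this union is all of $\mathcal F$ for large $d$.

Otherwise, apply Lemma 4 to a sequence of functions outside it. Since $h\ge\gamma/3$, the term $k^{-0.005}$ is at most $h/\log k$ for large $k$. Approximate the projection of $\eta$ onto each $\mathbb B_\sigma$ by a finite sum of products. The low factors give $z$, and the coarse factors give $\pi$ and $\zeta$.

Round $\sqrt{P(c,j)/\varpi}$ up to $\alpha_j$, absorbing the ratio into $z$, and drop values below $N^{-2m}$. Round the low factors to the net. The total error of these changes is $o(1)$. The penalty terms sum to $O(1/M)$. Thus, for a large universal $C_0$ and a large constant $M$, the third condition holds on average over the colorings, and hence for one pair of them. Along the ultrafilter the functions lie in $\mathcal F(M)$, a contradiction.

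For large $k$ we have $m\le\lambda$. Therefore
$$\log\mathcal N(\mathcal F,6\epsilon)\le N^{7\lambda}=D^{7C_0k/\log k}.$$

**Step 2. The estimator.** Theorem 2 of Anonymous (2027) states that FLNNs with positive bounds $L_i$ are uniformly dense among continuous functions with those bounds on a compact product domain. We can therefore replace the centers of an $\epsilon/4$-net by FLNNs bounded by $2$, obtaining an $\epsilon/2$-net.

For each center $g$, the variable $(g-f)^2(X)-2W(g-f)(X)$ has bounded sub-Gaussian norm. The expected maximal deviation of its empirical mean is at most $C\sqrt{\log(2\mathcal N)/n}$, where $\mathcal N=\mathcal N(\mathcal F,\epsilon/4)$. Least squares thus gives
$$n(\mathcal F,\epsilon)\le C\epsilon^{-4}\log\big(2\mathcal N(\mathcal F,\epsilon/4)\big).\tag{2}$$
This proves both upper bounds. By (2), it remains only to bound $n(\mathcal F,\epsilon)$ from below.

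**Step 3. Groups of features.** Fix an integer $R\ge5/\gamma$. Arrange intervals of lengths $L_i^2$ in decreasing order along $(0,1]$. On interval $i$, let $\psi=\min\{\log(1/L_i^2),2\log d\}$. Then $\psi$ is nondecreasing and $\int\psi=\mathsf H-o(1)$.

Cut $(0,1]$ into $R$ equal pieces and keep those on which $\psi\ge\sqrt{\log d}$. Let $S_b$ be the set of features whose intervals lie inside kept piece $b$. For $i\in S_b$, put $w_i=L_i^2/\sum_{r\in S_b}L_r^2$. For large $d$, we have $w_i\le2RL_i^2=o(1)$.

The infima of $\psi$ over the kept pieces sum to at least $R\mathsf H-2\log d-o(\log d)$. Hence
$$\prod_b\max_{i\in S_b}w_i\le D^{-R/2}.\tag{3}$$

**Step 4. Nearly feasible polynomials.** Put $a=4\epsilon$ and $u_i=\sqrt{12}\,(x_i-\tfrac12)$. For independent random signs $s_{\mathbf i}$, define
$$p_s=a\sum_{\mathbf i\in\prod_bS_b}s_{\mathbf i}\prod_b\sqrt{w_{i_b}}\,u_{i_b}.$$
Then $\partial_ip_s=a\sqrt{12w_i}\,Z_i$. Given $x$, the variable $Z_i$ is a Rademacher sum. Its variance is at most $3^R$ and tends to one in probability.

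The polynomial is linear in each group. Clipping its slopes in $S_b$ to $[-L_i,L_i]$ and using Hoeffding's inequality gives
$$\mathbb E_s\,\mathrm{dist}(p_s,\mathcal K_b)^2\le a^2\sum_{i\in S_b}w_i\,\mathbb E(|Z_i|-\tau)_+^2\le Ca^2e^{-\tau^2/4}+o(1),\qquad\tau^2=\frac1{24Ra^2}.$$
Take $R=\lfloor c_0a^{-2}/\log(1/a)\rfloor$ with $c_0$ small enough that $\tau^2\ge20\log R$. By Lemma 6, enforcing all the bounds costs at most $CaR^{-3/2}$ in root mean square. Since $\mathbb Ep_s^4\le3a^4+o(1)$, clipping to $[-1,1]$ costs a further $Ca^2$. Thus the projection $f_s$ of $p_s$ onto $\mathcal F$ satisfies
$$\mathbb E_s\|f_s-p_s\|_2^2\le(a/8)^2.\tag{4}$$

**Step 5. Assouad's argument.** Let $n\le D^{-R/2}$, and draw the data from $f_s$. Projection is nonexpansive, so by (3) changing one sign changes the law of the data by at most $2a^2$ in relative entropy. By Pinsker's inequality, every guess of that sign is wrong with probability at least $1/4$.

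Summing over the orthonormal coefficients gives $\mathbb E\|\hat f-p_s\|_2^2\ge a^2/4$ for every estimator. By (4), its root mean square error for $f_s$ is at least $3a/8>\epsilon$. □

#### A.1.2 Proof of Theorem 2

**Upper bounds.** Expand $f\in\mathcal G$ in the cosine basis, and keep the frequencies $\nu$ with $\sum_i\nu_i\log(2/L_i^2)\le\mathsf H/\epsilon^2$. There are at most $D^{1/\epsilon^2}\prod_i(1-L_i^2/2)^{-1}\le eD^{1/\epsilon^2}$ of them. Since $\sum_\nu\pi^2\nu_i^2f_\nu^2\le L_i^2$, the omitted squared coefficients sum to at most $\epsilon^2/2$. Each empirical coefficient has variance at most $2/n$. This linear estimator proves both upper bounds.

**Lower bound for $\mathcal G$.** Use $p_s$ with $u_i=\sqrt2\cos\pi x_i$ and $R=\lfloor c_0/a^2\rfloor$. For a large constant $A$, clip $p_s$ at $\pm Aa$ and run the Neumann heat flow for time $t=1/(AR)$. Since $p_s$ is a Laplace eigenfunction with eigenvalue at most $\pi^2R$, the root mean square change is at most $Ca/A$.

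The result has gradient norm at most $Aa/\sqrt{2t}$. Its $i$-th derivative has $L^2$ norm at most $\pi a\sqrt{w_i}$. For small $c_0$ it lies in $\mathcal G$. So (4) holds for projection onto $\mathcal G$, and Step 5 applies.

**Lower bound for linear estimators.** Keep the features with $d^{-2}\le L_i^2\le e^{-\sqrt{\log d}}$, which contribute $(1-o(1))\mathsf H$ to $\mathsf H$. With $t_i=L_i/(\sqrt2a)$, random signs and a uniform phase, let
$$f(x)=\sqrt2a\cos\Big(\varphi+\sum_i\pm t_i(x_i-\tfrac12)\Big)\in\mathcal F.$$
Its covariance kernel is $a^2\prod_i\cos t_i(x_i-x_i')$. The eigenvalues are $\lambda_S=a^2\Pr(S)$, where $S$ contains each $i$ independently with probability $\rho_i=\mathbb E\sin^2t_i(X_i-\frac12)\sim t_i^2/12$.

The sum $\sum_{i\in S}\log(1/\rho_i)$ has mean $(1+o(1))\mathsf H/(24a^2)$. Its variance is at most $3\log d$ times its mean. By Chebyshev's inequality, eigenvalues below $D^{-1/(50a^2)}$ have total mass at least $a^2/2$.

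Let $\Lambda=\mathrm{diag}(\lambda_S)$, and let $\Phi$ be the matrix of eigenfunction values at the inputs. Given the inputs, the best linear estimator has average risk $\mathrm{tr}(\Lambda^{-1}+\Phi^\top\Phi)^{-1}$. By Jensen's inequality, its expectation is at least $\sum_S\lambda_S/(1+n\lambda_S)$. This is at least $a^2/4>\epsilon^2$ when $n\le D^{1/(50a^2)}$. □

### A.2 PROOFS OF LEMMAS

**Conventions.** All subspaces defined in Section 4.2 are stable under multiplication by bounded scalars depending on $(c,j)$. In particular, a $\sigma$-wild family is asymptotically orthogonal to a member of $\mathbb C_\sigma$ at almost every index.

An element of the completion of bounded degree becomes a family after indices of arbitrarily small mass are discarded. We orthonormalize primitives by Gram–Schmidt at each index, within each degree and class. Where a residual is below an arbitrarily small threshold, that variable is set to zero and omitted. Errors that can be made arbitrarily small in these ways, or through Lemma 1(b), are suppressed.

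#### A.2.1 Proof of Lemma 1

(a) Represent homogeneous polynomials by symmetric tensors. Up to constants, the defect is the largest operator norm of a proper flattening. The product formula expresses $\nabla g\cdot\nabla g'$ and $\nabla^2g\,\nabla g'$ through contractions of the two tensors over at least one index. Every contraction except the full one leaves a free index on one tensor, so its norm is bounded by a constant times that tensor's defect.

This proves both identities. The estimate also applies to polynomials taken at different indices $(c,j)$. For a polynomial $F$, integration by parts now gives
$$\mathbb E[g_aF(g)]=\sum_b\mathbb E[g_ag_b]\,\mathbb E[\partial_bF(g)]+o(1),$$
which is the Gaussian moment recursion. By the chain rule and the first identity, Hermite monomials are asymptotic eigenfunctions of $\sum_i\partial_i^*\partial_i$, so they are homogeneous.

(b) Each property is preserved by sums, products and Hermite projections. For coarse families, we work with families that are constant on the cells of one fixed partition.

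Induct on the degree $\ell$. Consider $(vv')^{[\ell]}$, where $v,v'$ are homogeneous, have the property, and have positive degrees summing to $\ell$. It differs from $vv'$ by lower-degree terms, so the induction hypothesis covers it. It remains to show that a homogeneous $g$ with the property, orthogonal to all these products, is primitive.

Choose $v,v'$ attaining the defect at each index, treating each split of $\ell$ separately. In the coarse and block-free cases, they can be chosen with the property. In the flat case, let $V$ consist of those $i$ in the block of $j$ with
$$\mathrm{Inf}_i(v)+\mathrm{Inf}_i(v')>P(i\mid c)N^\sigma/M_N.$$
Then $P(V\mid c)\le\ell M_NN^{-\sigma}$. If $M_N\to\infty$ slowly enough, $g=E_Vg$ in the limit. Both $E_Vv$ and $E_Vv'$ are flat, and $\mathbb E[(E_Vg)vv']=\mathbb E[g\,E_Vv\,E_Vv']$. So the mean defect vanishes in every case.

(c) The space $\mathbb C_\sigma$ is spanned by the ranges of the operators that average over the cells of a partition with $O(N^\sigma)$ cells per label. We may assume that cells lie inside blocks. By convexity, these orthogonal projections preserve each listed closed subspace, so they commute with the projection onto it. The projection onto $\mathbb C_\sigma$ therefore commutes with it too. □

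#### A.2.2 Proof of Lemma 2

Let $\chi_s$ be the part of $\chi$ of degree $s$ in the marked variables. Let $\ell_a=\deg g_a$, and let $D_a$ denote formal differentiation in $g_a$. Summing over marked $a_1,\dots,a_r$, define the tensor-valued family
$$\Phi=\sum_{s\ge r}\sum_{a_1,\dots,a_r}\frac{D_{a_1}\cdots D_{a_r}\chi_s}{(s)_r}\;\frac{\nabla g_{a_1}}{\ell_{a_1}}\otimes\cdots\otimes\frac{\nabla g_{a_r}}{\ell_{a_r}}.$$
By Lemma 1(a), $\|\Phi\|^2\le m^{-r}\|\chi\|^2$. By the same lemma, the Gaussian divergence in one slot removes $\nabla g_a/\ell_a$ and applies $g_a-D_a$ to the coefficient. The $r$-fold divergence of $\Phi$ is therefore $\chi$. With $V_{c,j}=\sqrt{P(c,j)}\,\Phi_{c,j}$, we obtain
$$\langle u,\chi\rangle=\langle\nabla^ru,\Phi\rangle=\lim\sum_c\sum_{\text{blocks }S}\mathbb E\Big[\nabla^rG_c\cdot\sum_{j\in S}\partial_j^*V_{c,j}\Big].$$
Also $\sum_c\|\nabla^rG_c\|_2^2\le K^{r-1}$. By Cauchy–Schwarz and (1), it suffices to prove
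$$\sum_c\sum_S\sum_{i,j\in S}\mathbb E[\partial_iV_{c,j}\cdot\partial_jV_{c,i}]\to0.\tag{5}$$

Fix $\tau>0$ and a marked $g$. For each $c$, repeat the following while possible. Find a unit vector $v$ such that the remaining $j$ with $\mathbb E[g_{c,j}v]\ge\tau$ have conditional mass above $N^{-\sigma}$, and remove them. There are at most $N^\sigma$ rounds.

The chosen vectors form a $\sigma$-coarse family whose inner product with $g$ is at least $\tau$ times the removed mass. Since $g$ is wild, this mass tends to zero. Do this for every marked variable, and set $\Phi=0$ on the removed indices. After discarding another null set, all defects are uniformly $o(1)$.

Call two remaining coordinates in a block *linked* if some marked variables at the two indices have correlation at least $\tau$ in absolute value. The coordinates linked to a given one have conditional mass $O(N^{-\sigma})$. Since $\Phi$ is flat and the relation is symmetric, linked pairs contribute $o(1)$ to (5).

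For an unlinked pair, expand both derivatives by the product rule. Every term has a tensor slot that neither derivative touches. For $r=3$, this holds because there are only two derivatives. For $r=1$, it holds by block-freeness. That slot contributes a factor $\nabla g_{a,c,i}\cdot\nabla g_{a',c,j}$ of norm $O(\tau)+o(1)$.

Put $\iota_{ij}=P(c,j)\sum_a\mathrm{Inf}_i(g_{a,c,j})$, summing over all the primitives. By Hölder's inequality and hypercontractivity, the pair contributes $(O(\tau)+o(1))\sqrt{\iota_{ij}\iota_{ji}}$. Since $\sum_{c,i,j}\iota_{ij}=O(1)$ and $\tau$ is arbitrary, (5) follows. □

#### A.2.3 Proof of Lemma 3

We first show that a polynomial $F$ of degree at most two in independent standard Gaussians satisfies
$$\mathrm{Var}\,F\le C/q+C\,81^q\,\mathbb E(|F|-1)_+^2\qquad(q\ge1).\tag{6}$$
For independent inputs $Z,Z'$, the difference $F(Z)-F(Z')$ is a centered Gaussian given $Z+Z'$. Hence $\|F\|_{2q}\ge c_0\sqrt{q\,\mathrm{Var}F}$, which settles the case $\|F\|_{2q}\le4$.

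Hypercontractivity gives $\|F\|_{4q}\le3\|F\|_{2q}$. By Paley–Zygmund, $|F|\ge\frac12\|F\|_{2q}$ with probability at least $81^{-q}/2$. If $\|F\|_{2q}>4$, then $|F|-1\ge\frac14\|F\|_2$ on that event. This proves (6).

On coordinates that are not light, $\xi$ is $\theta$-coarse. We therefore restrict to light coordinates. There, the $M$-th approximation to $\xi^\theta$ has influence at most $M'/M$ on any subset of the block of size $M'N^{1-\theta}$. So $\xi^\theta$ is $\theta$-flat. Each approximation averages over $O(N^{1-\theta})$ coordinates, so $\langle\xi^\theta,\chi\rangle=\langle\xi,\chi\rangle$ for every $\theta$-flat $\chi$.

By Lemma 1, write $\xi^\theta$ in orthonormal flat primitives, each of which is low, in $\mathbb C_\theta$, or $\theta$-wild. Let $\chi$ be its part of degree at least three in the wild variables. Lemma 2 gives
$$\|\chi\|^2\le b_1K^2/m^3\le k^{-0.16}.$$

Condition on the other variables and apply (6) to $\xi^\theta-\chi$. Its conditional mean lies in $\mathbb A_\theta$, and $\|(|\xi^\theta|-1)_+\|\le1/k$. Averaging over the light indices gives
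$$\mathrm{dist}(\xi^\theta,\mathbb A_\theta)^2\le Cw(\theta)/q+C\,81^qk^{-0.16}.$$
Take $q=0.01\log k$. □

#### A.2.4 Proof of Lemma 4

The parameters make each of
$$\frac K{b_2\delta T},\qquad\frac K{b_1T_1},\qquad\frac B{\delta m},\qquad\frac{BK^2}{m^3}$$
at most $\kappa:=k^{-0.09}$.

**Step 1. A flat approximation.** Fix $\ell$, and draw $(J_1,\dots,J_\ell)$ with probability proportional to $(\partial_{J_1}\cdots\partial_{J_\ell}\bar f^{[\ell]})^2$. This sequence is exchangeable. Given $\ell$ and $t$, the weight $P$ is proportional to the law of $(J_1,\dots,J_{t+1})$. Moreover,
$$\mathrm{Inf}_i(\eta_{c,j})=(\ell-t-1)\Pr(J_{t+2}=i\mid c,j).$$

By exchangeability, the informations $I(J_{t+1};J_{t+2}\mid J_1,\dots,J_t)$ telescope, with sum at most $\log N$. The negative part of an information density has mean at most one. By Markov's inequality, the triples with
$$\Pr(J_{t+2}=i\mid c,j)>N^{\delta/2}P(i\mid c)$$
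have mass at most $2/(\delta T)+o(1)$.

Obtain $\eta^0$ by averaging $\eta_{c,j}$ over those exceptional $i$ that lie in the block of $j$. An $i\ne j$ has the same second color as $j$ with probability $1/b_2$. The case $i=j$ is negligible because $a_{jj}\to0$. Thus $\eta^0$ is $\delta$-flat and $\|\eta-\eta^0\|^2\le2\kappa$.

**Step 2. Passing to level two.** Fix $\theta\ge2\delta$, and let $A$ be the projection of $\xi^\theta$ onto $\mathbb A_\theta$ at level one. By Lemma 1, its homogeneous components also lie in $\mathbb A_\theta$. Obtain $A'$ from $A^{[\ell-1]}$ by the differentiation and normalization that turn $\xi^{[\ell-1]}$ into $\eta$. This operation does not increase weighted sums of squares. We claim that
$$\lim\sum_{\beta(c,j)\le\theta-2\delta}P(c,j)\,\|\eta_{c,j}-A'_{c,j}\|_2^2\le2\kappa+2\|\xi^\theta-A\|^2.\tag{7}$$

It suffices to bound the contribution of $\xi-\xi^\theta$. Differentiation keeps distinct Hermite terms orthogonal, and it samples the label uniformly without replacement from a term's indices.

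Consider a term of $\xi_j$ with $s$ indices in $U_{\theta-\delta}(j)$. Terms containing $j$ are negligible. To contribute, one of these $s$ indices must have the same first color as $j$, and none may be among the first $T_1$ sampled. This has probability at most $(s/b_1)e^{-sT_1/K}\le\kappa$, which proves (7).

**Step 3. The label narrows down each coarse factor.** Fix $\beta\le\theta-2\delta$, restrict to $\beta(c,j)=\beta$, and put $\sigma=\theta-\beta+2\delta$. We show that $A'$ is a polynomial in low, $\sigma$-coarse and block-free families.

By the product rule, $A'$ is a finite sum of terms $\mu\prod_a\tilde u_a$. Here each $u_a$ is low or $\theta$-coarse at level one, the positions of the label are divided into parts $c_a$, and $\tilde u_a$ is $\partial_{c_a}u_a$ normalized. The scalar $\mu$ satisfies
$$P\mu^2\le P':=\frac\varpi N\prod_a\|\partial_{c_a}u_{a,j}\|_2^2,$$
and $P'$ has total mass $O(1)$.

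For a large constant $M$, discard indices with $\mu>M$, and omit the term where $\mu<1/M$. Both errors are arbitrarily small. Where the term remains, $P\le M^2P'$.

Low factors stay low. Let $u=u_a$ be a coarse factor. Say that one of its values $v$ is *anchored* at $i$ if
$$\mathrm{Inf}_i(v)\ge N^{\beta-1-\delta}\qquad\text{or}\qquad\mathrm{Inf}_{U_\beta(i)}(v)\ge N^{-\delta}.$$
Each coordinate lies in at most $KN^{1-\beta}$ sets $U_\beta(i)$, so each value is anchored at $O(N^{1-\beta+\delta})$ coordinates. There are $O(N^\theta)$ values. Hence all but an $O(N^{-\delta})$ fraction of coordinates anchor at most $N^\sigma$ values.

By exchangeability, each entry of the label has $P$-mass at most $1/N$ at any coordinate, independently of the colorings. The exceptional coordinates are therefore negligible. Since $c$ and $v$ determine $\tilde u$, the part of $\tilde u$ on which $u_j$ is anchored at $i^*$ is $\sigma$-coarse.

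For the unanchored part, fix the position of $i^*$.

- Suppose it belongs to $c_a$. Then $i^*\in U_\beta(j)$ and $\mathrm{Inf}_{i^*}(u_j)<N^{\beta-1-\delta}$. This event has $P'$-mass $O(N^{-\delta})$.
- Suppose it does not. Summing over $c_a$ with $i^*$ fixed gives $\sum_{c_a}\mathrm{Inf}_{U_\beta(i^*)}(\partial_{c_a}u_j)=O(N^{-\delta})$. The block of $j$ lies in $U_\beta(i^*)$, so this part is block-free in the limit.

**Step 4. Removing block-free factors.** By Step 3 and Lemma 1, $A'$ is a polynomial in low primitives, primitives in $\mathbb C_\sigma$, and orthonormal block-free $\sigma$-wild primitives. Mark the last group, and let $\mathsf E$ average over it. Then $\mathsf EA'\in\mathbb A_\sigma$.

Write $1_\beta$ for the indicator of $\beta(c,j)=\beta$. Represent $1_\beta\eta^0$ by $\delta$-flat primitives, and orthogonalize them against the marked ones. They remain $\delta$-flat. Lemma 2, at scale $\delta$ with $r=1$, gives
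$$\|(I-\mathsf E)1_\beta\eta^0\|\le\sqrt{B/m}+\|1_\beta(\eta-\eta^0)\|.$$
Since $\mathsf E$ is a contraction,
$$\mathrm{dist}(1_\beta\eta,\mathbb A_\sigma)\le\sqrt{B/m}+3\|1_\beta(\eta-\eta^0)\|+\|1_\beta(\eta-A')\|.$$

Square and sum over $\beta$. Step 1, (7) and Lemma 3 give
$$\sum_{\beta\le\theta-2\delta}\mathrm{dist}(1_\beta\eta,\mathbb A_{\theta-\beta+2\delta})^2\le Cw(\theta)/\log k+C\kappa.$$
Summing over $\theta\le2$ covers every pair $(\beta,\sigma)$ with $4\delta\le\sigma\le1$. Therefore
$$\delta\sum_{4\delta\le\sigma\le1}\mathrm{dist}(\eta,\mathbb A_\sigma)^2\le Ch/\log k+C\kappa.\tag{8}$$

**Step 5. Combining the coarse factors.** Fix $\sigma\ge4\delta$, and represent $\eta^0$ by $\delta$-flat primitives. Split those of degree at least $m$ among $\mathbb C_\delta$, $\mathbb C_\sigma\ominus\mathbb C_\delta$ and $\mathbb C_\sigma^\perp$.

Hermite monomials involving the third group are orthogonal to $\mathbb A_\sigma$, so their sum has norm at most $\mathrm{dist}(\eta^0,\mathbb A_\sigma)$. By Lemma 2 with $r=3$ and Step 1, those of degree at least three in the second group have total squared norm at most $C\kappa$.

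Each remaining monomial has at most two factors from $\mathbb C_\sigma\ominus\mathbb C_\delta$ and at most $K/m$ from $\mathbb C_\delta$, besides low factors. Coarseness scales add under multiplication. With $\sigma_0=\delta\lceil K/m\rceil\le k^{-0.009}$, it follows that
$$\mathrm{dist}(\eta,\mathbb B_{2\sigma+\sigma_0})^2\le C\,\mathrm{dist}(\eta,\mathbb A_\sigma)^2+C\kappa.$$
Use $\|\eta\|\le1$ at scales below $\sigma_0+8\delta$. The spaces $\mathbb B_\sigma$ increase with $\sigma$, so (8) completes the proof. □

#### A.2.5 Proof of Lemma 5

Let $F=(\phi_1,\dots,\phi_p)/\sqrt p$ for an orthonormal basis of $E$. For a tuple $e$ of $t$ coordinates, put $F_e=\partial_eF/\sqrt{(\ell)_t}$, and write $\mathbb E[F_eF_e^\top]=p_e\rho_e$ with $\mathrm{tr}\,\rho_e=1$. Then $p_e\rho_e=\sum_jp_{ej}\rho_{ej}$.

The matrix entropy $-\mathrm{tr}\,\rho_e\log\rho_e$ equals $\log p$ at $t=0$. It is zero at $t=\ell$, where $\rho_e$ has rank one. Telescoping and nonnegativity of relative entropy give
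$$\log p\le\sum_{t<\ell}\sum_{|e|=t}\sum_jp_{ej}\,\mathrm{tr}\,\rho_{ej}(\log\rho_{ej}-\log\tau_e)\tag{9}$$
for any positive definite matrices $\tau_e$ of trace one.

Let $q_\sigma$ be the average of $Q_\sigma$ over the basis, so that $\delta\sum_\sigma q_\sigma\le\lambda$ and $q_\sigma\le K$. Take minimizers for each basis element and collect them into vector-valued $\zeta$. Project the resulting decomposition of $\partial_jF$ onto degree $\ell-1$, and differentiate along $e$. For each fixed $t$, this gives
$$F_{ej}=A^\sigma_{ej}+R^\sigma_{ej},\qquad\sum_{e,j}\|R^\sigma_{ej}\|_2^2\le q_\sigma/\ell.$$

Apply the product rule and hypercontractivity to each scalar projection of $A^\sigma_{ej}$. Its second moment matrix is at most
$$O(1)\sum_\nu\sum_{e'\subseteq e}\alpha_j^2\,\|\partial_{e\setminus e'}z_{\sigma\nu j}\|_2^2\;\mathbb E\big[\partial_{e'}\zeta\,\partial_{e'}\zeta^\top\big],\qquad\zeta=\zeta_{\nu,\pi_{\sigma\nu}(j)}.$$
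For fixed $e$, only $O(N^\sigma)$ distinct matrices occur on the right. Normalize the nonzero ones to trace one and average them.

Let $\tau_e$ be the equal mixture of these averages over $\sigma<1$, the average of the $\rho_{ej}$, and $I/p$. The penalty term in $Q_\sigma$ then gives
$$\mathbb E[A^\sigma_{ej}A^{\sigma\top}_{ej}]\preceq N^\sigma w_{ej}\tau_e,\qquad\sum_{e,j}w_{ej}=O(1).\tag{10}$$
This also holds for $\sigma=1$, with $A^1_{ej}=F_{ej}$ and $q_1=0$.

View $F_{ej}$ as a linear map from $L^2$ to $\mathbb R^p$. Let $(F_{ab})$ be its matrix, using an eigenbasis of $\tau_e$ with eigenvalues $\mu_a$, and right singular vectors with squared singular values $p_{ej}\omega_b$. Then $\sum_b\omega_b=1$, and the summand in (9) equals
$$\sum_{a,b}F_{ab}^2\log\frac{\omega_b}{\mu_a}\le\int_0^\infty\sum_{\omega_b>e^y\mu_a}F_{ab}^2\,dy.$$
In the same bases, (10) implies
$$\sum_{\omega_b>e^y\mu_a}(A^\sigma_{ab})^2\le e^{-y}\sum_b\omega_b\sum_a\frac{(A^\sigma_{ab})^2}{\mu_a}\le e^{-y}N^\sigma w_{ej}.$$

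After summing over $e$ and $j$, the integrand is thus at most $2q_\sigma/\ell+O(e^{-y}N^\sigma)$. Use scale $\sigma$ for $y\in[\sigma\log N,(\sigma+\delta)\log N)$, and scale $1$ for $y\ge\log N$. Each $t$ contributes at most $2\lambda\log N/\ell+O(1)$ to (9). Hence $\log p\le2\lambda\log N+O(1)$. □
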